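# Sharp Error Bounds for Downsampled Deep Convolutional Neural Networks with Frozen Filters

Claude

*Autonomous unpublished manuscript*

Error bounds for deep convolutional networks are normally obtained by designing every filter. This paper shows that the optimal bound on Sobolev classes can be reached without choosing any of them. We take a ReLU network of depth $L$ and bounded width whose filters and downsampling operators are prescribed, and we let only $P\le L$ biases depend on the target. Under a sign condition on the filters, the unit ball of $H^r(\mathbb R^d)$, $r>d/2$, is approximated uniformly on a set of dimension $s$ with error $O((PL)^{-1/2-(r-d/2)/s})$. No ReLU network of comparable size with $P$ free parameters has a better order. For periodic or i.i.d. filters without zero entries, the condition is also necessary. In particular, one such filter repeated in every layer attains these rates exactly when its signs are neither constant nor alternating.

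## 1. Introduction

Deep convolutional neural networks (DCNNs) are among the main tools of deep learning, and a basic theoretical question is how their accuracy improves with depth. Zhou proved their universality [2] and analyzed downsampling [3]. Liu and Hou [1] then studied multichannel DCNNs in which downsampling keeps the width bounded.

Let $\|G\|$ denote the norm of $H^r(\mathbb R^d)$, and let $\|f\|_\Omega=\sup_\Omega|f|$. The main theorem of Liu and Hou [1, Theorem 9] concerns $\Omega\subset[-1,1]^d$ and an integer $r>2+d/2$. It provides a network with depth $L$, four channels, $\mathcal U\le 4dL$ computation units and $\mathcal P=O(L)$ free parameters that approximates $G$ on $\Omega$ with error at most

$$C\|G\|\,(\ln L)^{1/2}L^{-1/2-1/d}.\tag{1}$$

To state our improvement, we first describe the networks. Write $[a:b]$ for the integers from $a$ to $b$, and $[n]=[1:n]$. Fix $d,K\ge1$. For a filter $\mathbf w=(w_0,\dots,w_K)$ and a vector $h\in\mathbb R^n$, extended by zeros, put

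$$(\mathbf w*h)_i=\sum_{k=0}^K w_kh_{i-k},\qquad i\in[n+K].$$

**Definition 1** (DCNN with downsampling). Let $l_0=24d+80$, $D=d+l_0K$ and $\sigma(t)=\max\{t,0\}$. The downsampling sets are

$$A_l=\begin{cases}[d+lK],&l\le l_0,\\ [1:D],&l>l_0\text{ odd},\\ [K+1:K+D],&l>l_0\text{ even}.\end{cases}$$

Given filters $\mathbf w^{(l)}\in\mathbb R^{K+1}$ and bias vectors $\mathbf b^{(l)}$, set $h^{(0)}(\mathbf x)=\mathbf x$ and

$$h^{(l)}(\mathbf x)=\Big(\sigma\big(\mathbf w^{(l)}*h^{(l-1)}(\mathbf x)-\mathbf b^{(l)}\big)\Big)_{A_l}.\tag{2}$$

The network of depth $L$ with output vector $\mathbf c$ computes $\mathbf c\cdot h^{(L)}(\mathbf x)$. It has at most $DL$ computation units.

*Remark 2.* This is a one-channel network in the sense of [1, Definition 4], with the two kinds of downsampling used there. As that definition permits, biases may vary with position. A multichannel network contains (2), because large biases switch off the extra channels. Our upper bound therefore applies to any number of channels.

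We regard the filters as given and require only the following property.

**Definition 3** (admissible filters). Two filters $\mathbf w,\mathbf w'$ without zero entries form a *mixed pair* if $w_jw_{j+1}w'_kw'_{k+1}<0$ for some $j,k\in[0:K-1]$. Thus a pair is mixed unless both filters have constant sign or both have alternating signs.

Eight consecutive layers form a *$\kappa$-good block* if their first two filters are a mixed pair and each of their filters satisfies $\min_k|w_k|\ge\kappa\max_k|w_k|$.

For $\kappa,\rho>0$, a sequence of filters without zero entries is *$(\kappa,\rho)$-admissible* if, for all large $L$, at least $\rho L$ of the first $L$ layers begin a $\kappa$-good block.

Examples are the filter $(1,1,-1)$ repeated in every layer and, almost surely, independent standard Gaussian filters. The constructions in [1–3] cannot use such filters, since they rely on exact shifts, identities or factorizations. Our contributions are the following.

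(i) For every admissible sequence and every real $r>d/2$, we replace (1) by the optimal order $L^{-2r/d}$, with no logarithmic factor and no choice of filters.

(ii) We determine the sharp order for every number $P\le L$ of free parameters and every dimension $s$ of $\Omega$. A single free bias already gives a better order than (1).

(iii) We characterize the periodic and i.i.d. filter sequences without zero entries for which these bounds hold.

Section 2 states the results and compares them with earlier work. Section 3 contains the proofs, and Section 4 lists open questions.

## 2. Main Results

Throughout, $r>d/2$ and $0<s\le d$ are real numbers, and

$$\beta=r-\frac d2,\qquad \alpha=\frac12+\frac{\beta}{s}.$$

A parameter is called *free* if it may depend on the target function.

### 2.1. Approximation of Sobolev Functions

**Theorem 4.** *Suppose that $\Omega\subset[-1,1]^d$ can be covered by $C_\Omega\delta^{-s}$ cubes of side $\delta$ for every $\delta\in(0,1]$, and that the filters are $(\kappa,\rho)$-admissible. There are a constant $C=C(d,r,s,C_\Omega,\kappa,\rho)$ and a threshold $L_*$, which may also depend on the filters, with the following property.*

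*For all integers $L\ge L_*$ and $1\le P\le L$, one can fix $\mathbf c$ and all but at most $P$ bias entries in (2) so that, for every $G$ with $\|G\|\le1$, some values of the remaining entries give*

$$\big\|G-\mathbf c\cdot h^{(L)}\big\|_\Omega\le C\,(PL)^{-\alpha}.\tag{3}$$

*Remark 5.* General $G$ is handled by multiplying $\mathbf c$ by $\|G\|$. Every $\Omega\subset[-1,1]^d$ satisfies the hypothesis with $s=d$, and then $\alpha=r/d$. The choices $P=1$ and $P=L$ give the errors

$$C\|G\|L^{-r/d}\qquad\text{and}\qquad C\|G\|L^{-2r/d}.$$

Under the hypothesis $r>2+d/2$ of (1), these exponents exceed $1/2+2/d$ and $1+4/d$, respectively. Using depth $\lfloor4dL/D\rfloor$ gives the same orders within the budget $\mathcal U\le4dL$ of [1].

### 2.2. Sharpness of the Rate and of the Sign Condition

**Theorem 6.** *Suppose that, for every $\delta\in(0,1]$, the set $\Omega$ contains at least $c_\Omega\delta^{-s}$ points at mutual distances at least $\delta$, where $c_\Omega>0$. Let $f_\theta$ be any feedforward ReLU network with $\mathcal U\ge1$ hidden units whose weights and biases are affine functions of $\theta\in\mathbb R^{\mathcal P}$, $\mathcal P\ge1$. Then*

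$$\sup_{\|G\|\le1}\ \inf_\theta\|G-f_\theta\|_\Omega\ge c\,(\mathcal P\mathcal U)^{-\alpha},\qquad c=c(d,r,s,c_\Omega)>0.$$

Thus (3) is sharp for every $P$ on sets satisfying both hypotheses, such as the cube or a compact smooth $s$-dimensional submanifold. A DCNN with bounded width, filter size and number of channels has $\mathcal P,\mathcal U=O(L)$. Training all its filters therefore cannot improve the order obtained in (3) with $P=L$.

**Theorem 7.** *Suppose that the filters have no zero entries and no two consecutive filters form a mixed pair. There is a diagonal $I$ of $[-1,1]^d$ such that, for all $L$,*

$$\sup_{\|G\|\le1}\ \inf_{\mathbf c,\mathbf b^{(1)},\dots,\mathbf b^{(L)}}\big\|G-\mathbf c\cdot h^{(L)}\big\|_I\ge c\,L^{-\min\{2,\,1/2+\beta\}},\qquad c=c(d,r,K)>0.$$

For these filters, (3) with $P=L$ fails on $I$ for every $r>d/2$, and on the cube for every $r>d$.

**Corollary 8.** *Fix $r>d/2$ and consider filters without zero entries.*

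*(a) A periodic sequence satisfies the conclusion of Theorem 4 for all $s$ and $\Omega$ if and only if two consecutive filters form a mixed pair. For one repeated filter, this means that its signs are neither constant nor alternating.*

*(b) An i.i.d. sequence does so almost surely if and only if its first two filters form a mixed pair with positive probability. The constant $C$ is then deterministic. This covers independent centered Gaussian or uniform entries for every $K\ge1$.*

### 2.3. Comparison and Discussion

*Designed weights.* Yang, Feng and Zhou [4] obtained the order $L^{-r/d}$ for Hölder smoothness $r<(d+3)/2$, using six channels and constrained weights. The doubled exponent goes back to Yarotsky [5]. Siegel [6] proved the order $L^{-2r/d}$ for fully connected networks on Sobolev classes over the cube. For DCNNs, this order appears with logarithmic factors in [7] and without them in Yang and Fan [8, Appendix A]. The exponent in the case $s=d$, $P=L$ is therefore known when the weights can be designed. Theorem 4 attains it for every admissible sequence of prescribed filters.

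*Frozen weights.* Williams et al. [9] proved universality of sufficiently wide shallow random networks with learned biases, without optimal rates. Giannou et al. [10] and Burkholz [11] reproduce target networks inside random ones by tuning normalization layers, which supply multiplicative parameters. Our hidden layers have bounded width and no tunable multiplicative parameters, and their filters need not be random.

*Few free parameters.* Shen, Yang and Zhang [12] separated target-dependent parameters from fixed ones. A sharp product law between free parameters and network size is due to Zhang [13], for Hölder functions and designed fully connected networks. Theorems 4 and 6 establish such a law for Sobolev functions and frozen convolutions.

*Lower-dimensional sets.* Restricting the result of [6] to $\Omega$ gives $L^{-1-2\beta/d}$. The Hölder theorem of Nagler and Langer [14], combined with the Sobolev embedding for noninteger $\beta$, gives $L^{-2\beta/s}$ up to logarithms at bounded width. For $s<d$, our order $L^{-1-2\beta/s}$ improves on both by a power of $L$.

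Our proof uses several known ideas:

- Biases make units linear in [2] and switch them off in [9].
- Adaptive piecewise polynomials and their coding on trees come from [15, 16].
- Bit extraction and storage in base four come from [17, 18], and the scanning of stored records follows [19].
- Medians of shifted approximations are used in [6, 20].
- Theorem 6 is the usual VC-dimension argument [5, 21], adapted to $\Omega$.

The main new step is to make arbitrary admissible filters compute, reading each stored bit exactly at a constant cost in depth.

Unlike the constant in (1), ours depends on $d$ and $r$, and (3) is asserted only for large $L$. The biases may be very large and, as usual with bit extraction, require high precision.

## 3. Proofs of Main Results

Constants in the upper bounds depend only on $d,r,s,C_\Omega,\kappa,\rho$. We number the units as if downsampling did not renumber them. Layer $l\ge l_0$ then occupies the positions $o_l+[D]$, where $o_l=K\lfloor(l-l_0)/2\rfloor$. A unit at position $i$ sees the positions $[i-K:i]$ of the preceding layer.

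Let $\theta$ collect the free quantities, which will range over a compact box. We keep each layer in the form

$$h^{(l)}=\Gamma_lv^{(l)}(\mathbf x,\theta)+\mathbf e^{(l)},$$

where the scalar $\Gamma_l\neq0$ and the vector $\mathbf e^{(l)}$ do not depend on $(\mathbf x,\theta)$. We call $v^{(l)}$ the *signal* and start with $v^{(0)}=\mathbf x\in[-1,1]^d$.

Choose any $\Gamma_l\ne0$ and put $\xi=(\Gamma_{l-1}/\Gamma_l)\,\mathbf w^{(l)}*v^{(l-1)}$. The argument of $\sigma$ at unit $i$ is $\Gamma_l\xi_i$ plus a constant that we set through the bias. Since $\xi_i$ is bounded, there are three ways to use the unit.

- *Switch it off.* A very negative constant gives $v^{(l)}_i=0$.
- *Pass the signal.* A large positive constant, increased by $\Gamma_lt$, gives $v^{(l)}_i=\xi_i+t$. Here $t$ is a constant or a coordinate of $\theta$.
- *Rectify.* For fixed $t$, the constant $-\Gamma_lt$ gives $v^{(l)}_i=\max\{\xi_i,t\}$ if $\Gamma_l>0$, and $v^{(l)}_i=\min\{\xi_i,t\}$ if $\Gamma_l<0$.

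A bias depends on $\theta$ only when its unit adds a coordinate of $\theta$. The freedom in $\Gamma_l$ lets us discard any nonzero factor common to all signals. Units that are not mentioned are switched off.

Put $m=6d+19$, so that $D=d+4K(m+1)$. For $i\in[m]$ and $l\ge l_0$, *wire $i$* is the position $o_l+4Ki+1$. Its signal is denoted by $u_i$. Wires are more than $K$ apart, so passing only these units multiplies them all by $w^{(l)}_0$ or all by $w^{(l)}_K$. Hence any layer after $l_0$ can leave every $u_i$ unchanged. We call such a layer *idle*.

### 3.1. Auxiliary Lemmas

The first lemma puts the input on the wires.

**Lemma 9.** *The first $l_0$ layers can produce $(u_1,u_3,\dots,u_{2d-1})=M\mathbf x$, with all other signals zero, where $M$ is invertible and lower triangular.*

*Proof.* In layer $l$, pass the units

$$n_i(l)=\min\{\,i+K\max\{l-d+i,0\},\ 4K(2i-1)+1\,\},\qquad i\in[d].$$

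Then $n_i(0)=i$, and $n_i(l_0)$ is wire $2i-1$. Moreover, $0\le n_i(l)-n_i(l-1)\le K$ and $n_i(l)<n_{i+1}(l-1)$. Thus the $i$th passed unit sees its predecessor with nonzero weight and sees no passed unit of larger index. Each layer acts by an invertible lower triangular matrix. □

Put $\Lambda=1+\kappa^{-8}$.

**Lemma 10.** *A $\kappa$-good block after layer $l_0$ can perform any one of the following moves, leaving the other wires unchanged.*

- *(M1) Replace $u_i$ by $0$, $u_i+t$, $\max\{u_i,t\}$ or $\min\{u_i,t\}$. In $u_i+t$, the number $t$ may be free, at the cost of one free bias.*
- *(M2) Multiply $u_i$ by $\lambda$ or by $1/\lambda$, as we choose, where $1+\Lambda^{-1}\le\lambda\le\Lambda$.*
- *(M3) Multiply $u_i$ by some $\lambda\in[-\Lambda,-\Lambda^{-1}]$.*
- *(M4) For a chosen $j=i\pm1$, replace $u_i$ by $u_i+\lambda u_j$, where $\Lambda^{-1}\le|\lambda|\le\Lambda$.*

*In each case $\lambda$ is determined by the move and the filters of the block.*

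*Proof.* Number the layers of the block from 1 to 8. A *route* is a vector $\mathbf k\in[0:K]^8$ with sum $4K$. A wire follows it if we pass the units reached by advancing $k_t$ positions in layer $t$. This brings the wire to its position at the end of the block and multiplies its signal by $w(\mathbf k)=\prod_tw^{(t)}_{k_t}$. The ratio of any two such products has modulus in $[\kappa^8,\kappa^{-8}]$. Different wires do not interact while their units remain more than $K$ apart.

If the block starts at offset $o$, all units used below lie in $[o+4K+1:o+4K(m+1)+1]$. No downsampling in the block removes these positions.

For (M3), choose $j,k$ as in the definition of a mixed pair and take

$$\mathbf k=(j,k+1,K-j-1,K-k,0,K,0,K),\qquad \mathbf k'=(j+1,k,K-j-1,K-k,0,K,0,K).$$

Then $w(\mathbf k)w(\mathbf k')<0$. Let wire $i$ follow $\mathbf k'$ and the others follow $\mathbf k$, and discard the factor $w(\mathbf k)$. The wires stay at least $4K-1>K$ apart.

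For (M1), let all wires follow $\mathbf k$, or let all follow $\mathbf k'$, and discard the common factor. This choice gives $\Gamma$ either sign at the end of the block. In the last layer, switch off, pass or rectify the unit of wire $i$ as required.

For (M2), put $\omega_t=w^{(t)}_K/w^{(t)}_0$. Choose two routes $\mathbf k,\mathbf k'$ that end in $(0,K,0,K)$ and begin as in the first applicable row below.

| Case | Start of $\mathbf k$ | Start of $\mathbf k'$ |
|---|---|---|
| $\omega_1\omega_2>0$ | $(K,0,K,0)$ | $(0,K,K,0)$ |
| $\omega_3\omega_4>0$ | $(K,0,K,0)$ | $(K,0,0,K)$ |
| both products negative | $(K,K,0,0)$ | $(0,0,K,K)$ |

In every case $w(\mathbf k)w(\mathbf k')>0$. Passing the units of both routes creates no third path. Indeed, in the first two cases the routes occupy different units in only one layer, and in the third they are $2K$ apart in layer 2. Different wires stay at least $2K$ apart.

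A wire that follows both routes is therefore multiplied by $\lambda w(\mathbf k)$, where $\lambda=1+w(\mathbf k')/w(\mathbf k)$. To multiply $u_i$ by $\lambda$, let wire $i$ follow both routes and the others follow $\mathbf k$. To divide by $\lambda$, exchange these roles.

For (M4) with $i=j+1$, let all wires follow $(0,0,0,0,K,K,K,K)$. In layers 1, 2, 3, also pass the unit at distance $K$, $2K$, $3K$, respectively, to the right of wire $j$. This copy of $u_j$ joins wire $i$ in layer 4 and affects nothing else, so $\lambda=\omega_1\omega_2\omega_3\omega_4$.

For $i=j-1$, let all wires follow $(K,K,K,K,0,0,0,0)$, and keep a copy at the initial position of wire $j$ during layers 1, 2, 3. Wire $i$ reaches it in layer 4, so $\lambda=(\omega_1\omega_2\omega_3\omega_4)^{-1}$. □

We fix a list of disjoint good blocks, use one block for each move, and leave all other layers idle. We cannot choose the factors $\lambda$, but we know them in advance.

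The $3d+10$ odd wires are called *registers*. The even wires are *scratch wires* and are reset to zero after use. Two registers are *neighbors* if a single scratch wire separates them.

A *transfer* from a scratch wire $v$ to an adjacent register consists of two moves: first (M3) on $v$ or an idle block, and then (M4). It adds $\lambda v$ to the register, where $\Lambda^{-2}\le|\lambda|\le\Lambda^2$ and the sign of $\lambda$ is ours to choose. It changes $|v|$ by a factor in $[\Lambda^{-1},\Lambda]$.

The next operation is exact, although the factors are not under our control. Put $\delta_0=1/(6\Lambda)$.

**Lemma 11.** *Let $u,u'$ be equal or neighboring registers, and let $t\in\mathbb R$ and $|c|\le1$. With $O(1)$ moves we can add to $u$ a quantity between $0$ and $c$ that equals $0$ if $u'\le t$ and equals $c$ if $u'\ge t+\delta_0$. At the cost of two free biases, $t$ may vary in a bounded interval and $c$ in $[0,1]$.*

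*Proof.* By (M4), (M3) and (M2), put $v=\gamma u'$ on a scratch wire adjacent to both registers, with $\gamma\ge\Lambda^2/\delta_0$. Apply

$$v\leftarrow v-\gamma t,\qquad v\leftarrow\min\{v,\Lambda^2\},\qquad v\leftarrow v+c/\lambda-\Lambda^2,\qquad v\leftarrow\max\{v,0\},$$

and transfer $v$ to $u$. Here $\lambda$ is the factor of this final transfer, chosen positive if $c\ge0$ and negative otherwise.

Since $0\le c/\lambda\le\Lambda^2$, the transferred value lies in $[0,c/\lambda]$. It equals the respective endpoint in the two stated cases. Each of $t$ and $c$ enters just one addition. □

Call the last register $z$, and reserve another as a *spare*. A *program* acts on the vector $\mathbf u$ of the remaining registers by instructions $u\leftarrow\mathbf a\cdot\mathbf u+t$ and $u\leftarrow\sigma(u)$ with fixed coefficients.

**Lemma 12.** *Let $B\ge1$. A program with $n$ instructions and coefficients of modulus at most $2^B$ can be executed by $O(n^2B)$ moves with error at most $2^{-B}$ in each register, for all initial values with $\|\mathbf u\|_\infty\le2^B$. The register $z$ is not involved, and no free bias is used.*

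*Proof.* First consider a shear $u\leftarrow u+\mu u'$ between neighbors, with $|\mu|\le2^B$. By (M4), put $v=\gamma u'$ on the scratch wire between them. Let $\mu'$ be the part of the coefficient still missing, so that initially $\mu'=\mu$.

While $|\mu'|>2^{-B}$, use (M2) to bring $|\gamma|$ into $[\Lambda^{-3}|\mu'|,\Lambda^{-2}|\mu'|]$. Then make a transfer for which $\lambda\gamma$ has the sign of $\mu'$. We have $\lambda\gamma/\mu'\in[\Lambda^{-5},1]$, so the process stops after $O(B)$ transfers.

The first adjustment of $\gamma$ takes $O(B)$ moves. Each later one takes $O(1+\ln|\mu'_{\rm old}/\mu'_{\rm new}|)$ moves, and these logarithms telescope. Hence $O(B)$ moves realize the shear with its coefficient changed by at most $2^{-B}$.

The exchange $(u,u')\mapsto(u',-u)$ is a product of three shears with coefficients $\pm1$. Thus a shear between any two registers other than $z$ is a product of $O(1)$ shears between neighbors other than $z$. To execute an affine instruction, reset the spare, accumulate the new value in it, reset the target, and add the spare to the target.

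The program now consists of $n'=O(n)$ steps, each an exact move (M1) or a shear between neighbors. Even with a perturbed coefficient, each step is $2^{B+2}$-Lipschitz in the maximum norm, and it increases a bound $\ge1$ on the registers by at most that factor. Realize every shear to accuracy $2^{-B'}$. The final error is at most $n'2^{(B+2)n'+B-B'}$, so a suitable $B'=O(nB)$ suffices. □

Put $\tau=1/(8d+4)$.

**Lemma 13.** *Let $F$ map a fixed number of integers in $[0,2^S)$ to an integer of modulus less than $2^S$, and suppose that a Boolean circuit with $S^{O(1)}$ gates computes $F$. Let each $\xi_i$ be a register plus a constant of modulus at most one.*

*There is a program with $S^{O(1)}$ instructions and coefficients of modulus at most $2^{S^{O(1)}}$ that writes $F(\lfloor\xi_1\rfloor,\lfloor\xi_2\rfloor,\dots)$ in a target register whenever all $\xi_i$ lie in $[0,2^S)$ at distance at least $\tau$ from $\mathbb Z$. On every input, it changes only the target and four work registers.*

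*Proof.* Suppose that $W_1\in[0,2^B)$ has fractional part at most $1-\tau$. For $i=B-1,B-2,\dots,0$, the assignments

$$W_2\leftarrow\min\{1,\sigma(1+(W_1-2^i)/\tau)\},\qquad W_1\leftarrow W_1-2^iW_2$$

produce the successive binary digits of its integer part. They take $O(1)$ instructions, because $\min\{1,t\}=1-\sigma(1-t)$. We can therefore read any digit of a register after copying it to $W_1$.

Assume that all gates are NAND gates, and store the values of the gates evaluated so far as the digits of an integer $W_4$, initially zero. For the next gate, read its arguments into $W_3$ and $W_2$. Then append its value by

$$W_4\leftarrow2W_4+1-\sigma(W_2+W_3-1).$$

Finally, read the digits of $F+2^S$ and accumulate $F$ in the target. □

The last lemma encodes a Sobolev function by $O(N)$ bits, so that each function value can be recovered from one short record.

**Lemma 14.** *Let $N$ be large and $\varepsilon=N^{-\alpha}$. There are integers $J\asymp\ln N$, $S\asymp J^2$ and $n\le CN/S$, and integer-valued functions $\chi,F$ of modulus less than $2^S$ computed by circuits of size $S^{O(1)}$, all independent of $G$, with the following property.*

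*For each $\|G\|\le1$ there are integers $0\le R_1\le\dots\le R_n<2^S$ such that*

$$|G(\mathbf x)-\varepsilon F(\mathbf g,R(\mathbf g))|\le C\varepsilon,\qquad R(\mathbf g)=\max\{R_i:R_i\le\chi(\mathbf g)\},\tag{4}$$

*whenever $\mathbf x\in\Omega$, $\mathbf g\in[0:2^J-1]^d$ and $\|\mathbf g-2^J(\mathbf x+2)/4\|_\infty\le1$. The set in (4) is never empty.*

*Proof.* Put $\tilde G(\mathbf t)=G(4\mathbf t-2)$ and $\beta'=\min\{\beta,1/2\}$. By the Sobolev embedding, $\tilde G$ is bounded and $\beta'$-Hölder, uniformly in $G$. Take $J=\lceil(2/\beta')\log_2(1/\varepsilon)\rceil$. It suffices to approximate $\tilde G$ at the points $2^{-J}\mathbf g$ occurring in the statement. Call their set $Z$. For $j\le J$, at most $C2^{js}$ half-open dyadic cubes of side $2^{-j}$ meet $Z$.

*The tree.* For a dyadic cube $Q\subset[0,1)^d$ of side $2^{-j}$, put $E(Q)=2^{-j\beta}|\tilde G|_{H^r(Q)}$, using the Slobodeckij seminorm if $r$ is not an integer. Squared seminorms are superadditive over disjoint cubes, so $\sum_QE(Q)^2\le C2^{-2j\beta}$ at level $j$. The Bramble–Hilbert lemma for real orders [22], the Sobolev embedding and scaling give a polynomial $\pi_Q$ of degree less than $r$ with

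$$\|\tilde G-\pi_Q\|_Q\le CE(Q).$$

Call $Q$ *active* if it meets $Z$ and $E(Q)>\varepsilon$. Parents of active cubes are active, and for large $N$ all active cubes have level less than $J$. Let $\mathcal T$ consist of $[0,1)^d$ and all children of active cubes. Its leaves partition $[0,1)^d$.

For $t\ge\varepsilon$, the number of active cubes with $E(Q)>t$ is at most

$$C\sum_{j\ge0}\min\{2^{js},\,2^{-2j\beta}t^{-2}\}\le Ct^{-2s/(s+2\beta)}=Ct^{-1/\alpha}.$$

Summing over $t=2^i\varepsilon$, $i\ge0$, gives

$$\sum_{Q\text{ active}}\big(1+\log_2(E(Q)/\varepsilon)\big)\le CN.\tag{5}$$

*The labels.* We define polynomials $\tilde\pi_Q$ from the root downwards. Let $Q$ have level $j$, lower corner $\mathbf t_Q$ and parent $Q'$, with $\tilde\pi_{Q'}=0$ if $Q$ is the root. Expand $\pi_Q-\tilde\pi_{Q'}$ in the monomials of $2^j(\mathbf t-\mathbf t_Q)$, round the coefficients to integer multiples of $\varepsilon$, and add the result to $\tilde\pi_{Q'}$. This defines $\tilde\pi_Q$, and

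$$\|\tilde G-\tilde\pi_Q\|_Q\le C(E(Q)+\varepsilon).\tag{6}$$

By (6) for the parent and the equivalence of norms on polynomials, the integers used at $Q$ have modulus at most $CE(Q')/\varepsilon$. At the root the bound is $C/\varepsilon$.

Label $Q$ by these integers, in a self-delimiting binary code, and by one bit telling whether $Q$ is active. Each label has $O(J)$ bits. By (5), all labels together have $O(N)$ bits.

*The records.* Define the *key* of $\mathbf g$ by interleaving the binary digits of its coordinates, most significant first. It has $dJ$ bits, and each dyadic cube of level at most $J$ corresponds to an interval of keys.

List $\mathcal T$ in depth-first order, with parents before children and children ordered by their keys. Cut the list into groups, closing a group at the first leaf at which its labels total at least $J^2$ bits, or at the end of the list. Among any $J+1$ consecutive cubes there is a leaf. Hence each group has $O(J^2)$ bits, and there are $O(N/J^2)$ groups. The leaves of successive groups cover successive intervals of keys.

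The *record* of a group begins with the smallest key in its interval, which is also the smallest key in its first cube. It continues with the level of that cube, the labels of that cube's ancestors, and the labels of the group. Pad all records on the right with zeros to a common length $S\asymp J^2$, and read them as integers $R_i$. These increase with $i$. Repeat the last record so that their number $n\le CN/S$ is independent of $G$.

Let $\chi(\mathbf g)$ be the key of $\mathbf g$ followed by $S-dJ$ ones. Then $R(\mathbf g)$ is the record of the group containing the leaf $Q\ni2^{-J}\mathbf g$.

*Decoding.* The key and the level identify the first cube of this group, and the activity bits identify its other cubes. Every ancestor of $Q$ either lies in the group or is an ancestor of its first cube. The record therefore contains all the integers defining $\tilde\pi_Q/\varepsilon$.

It follows that $F(\mathbf g,R(\mathbf g))=\lfloor\tilde\pi_Q(2^{-J}\mathbf g)/\varepsilon\rfloor$ can be computed by dyadic arithmetic in time polynomial in $S$, with an algorithm independent of $G$. Let the algorithm return zero on malformed inputs or overflow. Polynomial-time algorithms have circuits of polynomial size. Finally, a leaf meeting $Z$ has $E(Q)\le\varepsilon$, so (6) gives (4). □

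### 3.2. Proofs of Main Theorems

*Proof of Theorem 4.* Let $p\ge1$ and $N$ be integers to be chosen, with $N$ large, and apply Lemma 14. Put $q=\lceil n/p\rceil$. Repeating the last record if necessary, divide the records in order into $p$ *words* of $q$ records each.

If word $j$ has the binary digits $\zeta_1,\dots,\zeta_{qS}$, set $z_j=\sum_i\zeta_i4^{-i}$. Since the records are ordered, $0\le z_1\le\dots\le z_p\le1$. Let $t_j$ be the first record of word $j$. The network will depend on $G$ only through the numbers $z_j$ and $t_j$.

The $3d+10$ registers are, in order,

$$X_1,\dots,X_d,\quad V_0,\dots,V_{2d},\quad H,\quad a,\quad W_1,\dots,W_4,\quad\text{the spare},\quad y,\quad z.$$

Every program below is executed by Lemma 12 with some $B\ge2S$, and hence with error at most $\eta=2^{-2S}$. After each program, we use (M1) to clip all registers except $z$ to $[-2^S,2^S]$. This maintains the hypothesis of Lemma 12. It does not increase the distance from any intended value, since those values lie in that interval.

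We start with Lemma 9. A program of $d$ instructions, treating the last coordinate first, replaces $M\mathbf x$ by $X=2^J(\mathbf x+2)/4$. Its inputs and coefficients are bounded by $2^S$ for large $N$.

For $\nu=0,\dots,2d$, we then run one *round* of four steps. The intended grid point of this round is $\mathbf g=\lfloor X+\nu/(2d+1)\rfloor$.

*Step 1: compute the key.* By Lemma 13, write $\chi(\mathbf g)$ in $H$ and copy it to $y$. Reset $a$ to zero.

*Step 2: select a word.* Reset $z$ and add $z_1$ by (M1). For $j=2,\dots,p$, apply Lemma 11 to $z$, controlled by $y$, with threshold $t_j-3/4$ and increment $z_j-z_{j-1}$.

If $|y-\chi(\mathbf g)|\le1/4$, the result is exactly $z_j$ for the last $j$ with $t_j\le\chi(\mathbf g)$. This word contains $R(\mathbf g)$. The step takes $O(p)$ moves and $2p-1$ free biases.

*Step 3: read the word.* We maintain $z=\gamma\sum_{i\ge1}\zeta_i4^{-i}$, where the $\zeta_i$ are the unread digits and $\gamma\in[\Lambda^{-1},1]$ is known in advance. Initially $\gamma=1$. If $\zeta_1=0$, then $z\le\gamma/12$. If $\zeta_1=1$, then $z\ge\gamma/12+\delta_0$.

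To read a record, reset $y$ and do the following for $i=1,\dots,S$. Apply Lemma 11 twice, controlled by $z$ with threshold $\gamma/12$: first add $2^{-i}\zeta_1$ to $y$, and then add $-\gamma\zeta_1/4$ to $z$. The remaining digits now have scale $\gamma/4$, which $O(1)$ moves (M2) return to $[\Lambda^{-1},1]$.

After $O(S)$ moves, $2^Sy$ equals the record exactly. Now execute the program

$$a\leftarrow\max\big\{a,\ 2^Sy-2^S\sigma(2^Sy-H)\big\}.\tag{7}$$

It has $O(1)$ instructions and so takes $O(S)$ moves. For $H=\chi(\mathbf g)$, the second entry in (7) equals the record if the record is at most $\chi(\mathbf g)$, and it is negative otherwise. After all $q$ records, the intended value of $a$ is therefore $R(\mathbf g)$. Whatever the value of $z$, reading a record leaves $y$ in $[0,1]$.

*Step 4: decode.* Apply Lemma 13 to $X+\nu/(2d+1)$ and $a+1/2$ to write $F(\mathbf g,R(\mathbf g))$ in $V_\nu$.

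After the last round, a program with $O(1)$ instructions computes the median of $V_0,\dots,V_{2d}$ by pairwise maxima and minima. The output is $\varepsilon$ times this median. To express it as $\mathbf c\cdot h^{(L)}$, keep the last layer idle and give one unit midway between two wires the constant value 1. This unit cancels the offset $\mathbf e^{(L)}$, and $\mathbf c$ is independent of $G$.

*The error.* Fix $\mathbf x\in\Omega$. Call round $\nu$ *regular* if every coordinate of $2^J(\mathbf x+2)/4+\nu/(2d+1)$ has distance at least $2\tau$ from $\mathbb Z$. Each coordinate violates this condition for at most one $\nu$. Hence at least $d+1$ rounds are regular.

In total, $T\le CN$ programs are executed. When run exactly, they preserve $X$ and each $V_\nu$ once written, and they preserve $H$ within a round. This also holds in rounds that are not regular. These registers therefore deviate from the exact outputs of the programs that wrote them by at most $T\eta$.

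In a regular round, each execution of (7) increases the error in $a$ by at most $2^ST\eta+\eta$. All the errors just considered are consequently at most

$$2^{S+1}T^2\eta=2^{1-S}T^2.$$

This is less than $\tau$ for large $N$, because $S\asymp(\ln N)^2$. Thus the hypotheses of Steps 1, 2 and 4 hold in every regular round. By (4), at least $d+1$ of the $2d+1$ numbers $\varepsilon V_\nu$ lie within $C\varepsilon$ of $G(\mathbf x)$. So does their median.

*The cost.* The choice of moves does not depend on $G$, and their number is

$$O(p+qS+S^{O(1)})=O\big(p+N/p+(\ln N)^{O(1)}\big).\tag{8}$$

There are at most $(2d+1)(2p-1)$ free biases. If $p=1$, we reduce this number to one. Omit Step 2 and, before the first round, load into $z$ the concatenation of $2d+1$ copies of the only word. Each round then reads one copy.

For large $L$, admissibility provides at least $\rho L/9$ disjoint good blocks among the layers $l_0+1,\dots,L-1$. Choose

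$$p=\max\{1,\lfloor c_1P\rfloor\},\qquad N=\lfloor c_1pL\rfloor,$$

with a sufficiently small constant $0<c_1\le1/(4d+2)$. Since $N\le L^2$, the quantity (8) is at most $\rho L/9$ for large $L$, uniformly in $P$. At most $P$ biases are free. Finally, $p\ge c_1P/2$, so $\varepsilon=N^{-\alpha}\le C(PL)^{-\alpha}$. □

*Proof of Theorem 6.* Put $n=16\mathcal P\mathcal U$ and $\delta=\min\{1,(c_\Omega/n)^{1/s}\}$. Choose $\delta$-separated points $\mathbf x_1,\dots,\mathbf x_n\in\Omega$. Let $\phi$ be smooth and supported in the open ball of radius $1/2$, with $\phi(0)=1$.

For any signs $\zeta_i\in\{\pm1\}$,

$$\Big\|\sum_{i=1}^n\zeta_i\phi\big((\cdot-\mathbf x_i)/\delta\big)\Big\|\le C\sqrt n\,\delta^{-\beta}.\tag{9}$$

For integer orders of smoothness, this follows from the disjointness of the supports. For other orders, it follows by Hölder's inequality on the Fourier side. If the unit ball could be approximated with error less than $\delta^\beta/(C\sqrt n)$, the functions $f_\theta$ would therefore realize all $2^n$ sign patterns on these points.

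Fix a point $\mathbf x_i$ and one of the $2^{\mathcal U}$ activation patterns. The arguments of the hidden units and the output are then polynomials in $\theta$ of degree at most $\Delta=\mathcal U+1$. There are $n'=n(\mathcal U+1)2^{\mathcal U}$ such polynomials in all, and their signs determine the signs of all $f_\theta(\mathbf x_i)$.

By Warren's bound in the form given in [21], any $n'\ge\mathcal P$ polynomials of degree at most $\Delta$ in $\mathcal P$ variables have at most $(8e\Delta n'/\mathcal P)^{\mathcal P}$ sign vectors in $\{-1,0,1\}^{n'}$. Here this number is

$$\big(128e\,\mathcal U(\mathcal U+1)^22^{\mathcal U}\big)^{\mathcal P}\le2^{13\mathcal P\mathcal U}<2^n.$$

Hence the error is at least $\delta^\beta/(C\sqrt n)\ge c(\mathcal P\mathcal U)^{-\alpha}$. □

*Proof of Theorem 7.* Since no consecutive pair is mixed, there are signs $\epsilon,\epsilon_1,\epsilon_2,\dots$ with $\operatorname{sgn}w^{(l)}_k=\epsilon_l\epsilon^k$. Let

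$$I=\{t(\epsilon,\epsilon^2,\dots,\epsilon^d):|t|\le1\}.$$

By induction on $l$, both the argument and the value of the unit at position $i$ in layer $l$ become nondecreasing functions of $t$ after multiplication by $\epsilon_1\cdots\epsilon_l\epsilon^i$. Each unit thus changes its state at most once along $I$, and the output has at most $DL+1$ affine pieces there.

One piece has length at least $2/(DL+1)$ in $t$. A fixed function in the unit ball that equals a positive multiple of $t^2$ on $I$ therefore has error at least $cL^{-2}$.

The output also changes sign at most $DL+1$ times. Apply (9) with alternating signs at $n=DL+3$ equally spaced points of $I$ and $\delta=1/n$. This gives a function in the unit ball with error at least $cL^{-1/2-\beta}$. □

*Proof of Corollary 8.* A periodic sequence contains finitely many distinct filters. If it has a mixed consecutive pair, then for some $\kappa>0$ a good block begins in every period.

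In the i.i.d. case, suppose that a pair is mixed with positive probability. For small $\kappa$, a block is then good with positive probability. The strong law of large numbers, applied to disjoint blocks, gives admissibility almost surely with deterministic $\kappa$ and $\rho$. In both cases Theorem 4 applies.

In the remaining cases no consecutive pair is mixed, surely or almost surely. Theorem 7 then contradicts the bound $CL^{-1-2\beta}$ that (3) would give for $\Omega=I$, $s=1$ and $P=L$. □

## 4. Conclusion and Future Work

Downsampled DCNNs of bounded width approximate Sobolev functions at the sharp order $(PL)^{-1/2-(r-d/2)/s}$ with any admissible sequence of frozen filters. For periodic and i.i.d. filters without zero entries, the signs alone decide whether this holds.

We have not determined the exact order for filters with constant or alternating signs, where Theorem 7 gives only a lower bound. Nor do we know whether (3) persists when each channel has a single bias shared by all positions. Our results concern the existence of suitable biases, and finding them by training is a separate problem.

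## References

[1] X. Liu and J. Hou, "Error bounds for approximations using multichannel deep convolutional neural networks with downsampling," *Journal of Applied Mathematics*, vol. 2023, Article ID 8208424, 2023.

[2] D. X. Zhou, "Universality of deep convolutional neural networks," *Applied and Computational Harmonic Analysis*, vol. 48, pp. 787–794, 2020.

[3] D. X. Zhou, "Theory of deep convolutional neural networks: downsampling," *Neural Networks*, vol. 124, pp. 319–327, 2020.

[4] Y. Yang, H. Feng, and D. X. Zhou, "On the rates of convergence for learning with convolutional neural networks," arXiv:2403.16459, 2024.

[5] D. Yarotsky, "Optimal approximation of continuous functions by very deep ReLU networks," *COLT*, 2018.

[6] J. W. Siegel, "Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces," *Journal of Machine Learning Research*, vol. 24, 2023.

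[7] G. Shen, Y. Jiao, Y. Lin, and J. Huang, "Approximation with CNNs in Sobolev space: with applications to classification," *NeurIPS*, 2022.

[8] Y. Yang and J. Fan, "Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks," arXiv:2605.31152, 2026.

[9] E. Williams, A. Payeur, A. H.-W. Ryoo, et al., "Expressivity of neural networks with random weights and learned biases," *ICLR*, 2025.

[10] A. Giannou, S. Rajput, and D. Papailiopoulos, "The expressive power of tuning only the normalization layers," arXiv:2302.07937, 2023.

[11] R. Burkholz, "Batch normalization is sufficient for universal function approximation in CNNs," *ICLR*, 2024.

[12] Z. Shen, H. Yang, and S. Zhang, "Deep network approximation in terms of intrinsic parameters," *ICML*, 2022.

[13] S. Zhang, "Sharp approximation rates for neural networks with affine latent parameterizations," arXiv:2608.31157, 2026.

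[14] T. Nagler and S. Langer, "Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension," arXiv:2602.03539, 2026.

[15] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mathematics of the USSR-Sbornik*, vol. 2, pp. 295–317, 1967.

[16] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, "Tree approximation and optimal encoding," *Applied and Computational Harmonic Analysis*, vol. 11, pp. 192–226, 2001.

[17] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, vol. 10, pp. 2159–2173, 1998.

[18] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *Journal of Computer and System Sciences*, vol. 50, pp. 132–150, 1995.

[19] G. Vardi, G. Yehudai, and O. Shamir, "On the optimal memorization power of ReLU neural networks," *ICLR*, 2022.

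[20] J. Lu, Z. Shen, H. Yang, and S. Zhang, "Deep network approximation for smooth functions," *SIAM Journal on Mathematical Analysis*, vol. 53, pp. 5465–5506, 2021.

[21] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, pp. 131–148, 1995.

[22] T. Dupont and R. Scott, "Polynomial approximation of functions in Sobolev spaces," *Mathematics of Computation*, vol. 34, pp. 441–463, 1980.
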